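\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\def\s{\sigma}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\B{\mathsf{B}}
\DeclareMathOperator{\jsr}{jsr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{DH}{$D$-Hurwitz assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universality of the maximal Lyapunov exponent for singularly perturbed systems with switching slow and fast variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider singularly perturbed linear switched systems whose slow and fast variables change with the mode, the fast block of each mode being Hurwitz. We construct one family of such systems, with four modes and no jumps, in which the choice of a single real parameter makes the maximal Lyapunov exponent equal to $f(\e)+o(1)$, for any prescribed slowly oscillating function $f$ with values in $[-1,1]$. Such a family exists for arbitrary switching and for each dwell time $\e^\beta$ with $\beta\in(0,1)$ rational. Even with rational coefficients, stability can alternate infinitely often as $\e\to0$, and stability for all small $\e$ cannot be decided with an oracle for the halting problem. In the opposite direction, we prove that in dimension $d$ Tikhonov's reduction gives the limit, possibly infinite, of the exponent whenever the dwell time tends to zero more slowly than $\e^{1/d}$.
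\end{abstract}

\section{Introduction}

Let $X(t)\in\R^d$ obey
\begin{equation*}
\Sigma^\e:\quad\left\{
\begin{aligned}
\mathcal D_k^\e\dot X(t)&=\Lambda_kX(t), && t\in[t_k,t_{k+1}),\\
X(t_{k+1})&=R_kX(t_{k+1}^-), && k\ge0.
\end{aligned}\right.
\end{equation*}
The diagonal matrix $\mathcal D^\e_k$ has entries $1$ and $\e$, and it specifies which variables are slow and which are fast on the $k$th interval. Suppose that the fast block of every mode is Hurwitz. In the absence of switching, the maximal Lyapunov exponent $\lambda(\Sigma^\e)$ converges as $\e\searrow0$ to that of an explicit reduced system \cite{KKO}. There is also a threshold $\e_0$ below which stability no longer depends on $\e$. We ask what remains of these two facts when the variables exchange their slow and fast roles.

Already for a fixed set of fast variables, switching can destabilize a system whose reduced model is stable \cite{MDI}. In that setting, Chitour, Haidar, Mason and Sigalotti \cite{CHMS} bounded the limit points of $\lambda(\Sigma^\e)$, assuming that the switched fast subsystem is exponentially stable. Mode-dependent roles were studied by Rejeb, Mor\u arescu, Girard and Daafouz \cite{RMGD}, who gave sufficient dwell-time conditions. The starting point of the present work is the paper \cite{HCDMS} by Haidar, Chitour, Daafouz, Mason and Sigalotti. For a fixed positive dwell time, they prove that the exponent converges to that of the reduced system. For arbitrary switching they construct single-scale systems $\bar\Sigma$ and $\tilde\Sigma$ such that, under additional hypotheses,
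\begin{equation}\label{sandwich}
\lambda(\bar\Sigma)\le\liminf_{\e\searrow0}\lambda(\Sigma^\e)\le\limsup_{\e\searrow0}\lambda(\Sigma^\e)\le\lambda(\tilde\Sigma).
\end{equation}
The hypothesis for the last inequality requires each jump to annihilate the slow manifold of its mode, so it never holds without jumps. This leaves three questions. Does $\lambda(\Sigma^\e)$ have a limit? Is there a stability threshold? Can one construct a better auxiliary system that settles stability for small $\e$ in every case?

Our main result shows that, within its bounds, the exponent can follow any slowly oscillating profile. We construct a fixed family $\Sigma^\e_\theta$, with four modes, no jumps and all fast blocks equal to $-I$, with the following property. For every $f:(0,1]\to[-1,1]$ whose oscillation on $[\e/2,\e]$ tends to zero, there is $\theta\in[0,1]$ such that
\begin{equation}\label{intro-main}
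\lambda(\Sigma^\e_\theta)=f(\e)+o(1)\qquad\text{as }\e\searrow0.
\end{equation}
So the first two questions have a negative answer. A version of \eqref{intro-main} with rational coefficients answers the third one negatively in two precise senses. First, stability for all small $\e$ remains undecidable given an oracle for the halting problem, although such an oracle decides the stability of every single-scale system with finitely many rational modes and no jumps. Second, the limit may exist without being the exponent of any computably presented single-scale impulsive switched system.

The phenomenon does not depend on chattering. It also occurs under the dwell time $\e^\beta$, for every rational $\beta\in(0,1)$, when switches are far apart on the fast time scale. We complement it with two results that delimit it. In dimension $d$, a vanishing dwell time much larger than $\e^{1/d}$ restores Tikhonov's reduction, with no hypothesis on the jumps. For systems with finitely many modes, no jumps and arbitrary switching, slow oscillation cannot be weakened to a small Lipschitz constant in $\log\e$.

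In its simplest form, the mechanism is as follows. A switching signal spells a sequence of words. A word $w$ multiplies the state by $1-\kappa(w)+\sqrt\e\,\eta(w)$, where the loss $\kappa$ and the gain $\eta$ are computed by products of matrices. The worst word has length of order $|\log\e|$, and the loss forces it to reproduce the digits of $\theta$. As $\e$ decreases, the worst signal therefore reads further into $\theta$, whose digits act as a program for the exponent.

Several ingredients come from earlier work. Closing a word with a low-rank reset is an idea of Blondel and Tsitsiklis \cite{BT}. Comparing words through their expansions in an integer base is customary in reductions from Post's correspondence problem, see e.g.\ \cite{BC}. A competition between small losses and Jordan-type gains also underlies the examples of marginal instability in \cite{PJ,Mor,VM}, which concern growth in time rather than dependence on a parameter. Shevchenko, Liu and Liu \cite{SLL} simulate matrix products in continuous time by moving a vector between two layers, and deduce that the condition $\lambda\le0$ is undecidable for single-scale systems. Our simulation is of the same kind. Theirs is used to transfer the sign of the exponent, whereas \eqref{intro-main} requires its exact asymptotics. We obtain these by sampling the signal at Poisson times.

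Section~\ref{sec:prob} fixes the setting and recalls known results. Section~\ref{sec:main} introduces the four-mode systems and states two theorems. Section~\ref{sec:exp} computes the exponents of these systems, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the theorems. Section~\ref{sec:appl} contains the algorithmic consequences and an explicit example. Two technical lemmas are proved in the Appendix.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and denote by $M_n(\R)$ the real $n\times n$ matrices, with the Euclidean operator norm. The spectral radius and spectral abscissa are $\rho(\cdot)$ and $\alpha(\cdot)$. The joint spectral radius of a bounded set $\mathcal M$ of matrices is
\[
\jsr(\mathcal M)=\lim_{k\to\infty}\ \sup_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.
\]
The set of finite words over an alphabet $\mathcal A$ is $\mathcal A^*$, and $|w|$ is the length of $w$. Unless stated otherwise, $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $\e\searrow0$. The letter $C$ denotes constants independent of $\e$, and $C_\e$ denotes constants that may depend on $\e$.

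\section{Problem formulation and main assumption}\label{sec:prob}

\subsection{Singularly perturbed switched system}

We use the framework of \cite{HCDMS}. A mode is a quadruple $\s=(\ell,P,\Lambda,R)$ with $1\le\ell<d$, $P,\Lambda,R\in M_d(\R)$ and $P$ invertible. Let $\mathcal K$ be a compact set of modes and let $\tau\ge0$. System $\Sigma^\e_{\mathcal K,\tau}$ is
\[
\diag(I_{\ell_k},\e I_{d-\ell_k})P_k\dot X=\Lambda_kX\ \text{ on }[t_k,t_{k+1}),\qquad X(t_{k+1})=R_kX(t_{k+1}^-).
\]
Here the modes $\s_k\in\mathcal K$ are arbitrary, and the times $0=t_0<t_1<\cdots$ do not accumulate and satisfy $t_{k+1}-t_k\ge\tau$. The case $\tau=0$ is called arbitrary switching. We call the system \emph{finite} if $\mathcal K$ is finite, \emph{jump-free} if every $R$ is the identity, and \emph{rational} if all entries are rational. With $\Phi(t)$ denoting the flow from time $0$ to time $t$, the maximal Lyapunov exponent is
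\[
\lambda(\Sigma^\e_{\mathcal K,\tau})=\limsup_{t\to\infty}\frac1t\sup_{\text{signals}}\log\|\Phi(t)\|.
\]
The system is exponentially stable (ES) if $\|\Phi(t)\|$ decays exponentially, uniformly in the signal. It is exponentially unstable (EU) if some trajectory grows at least exponentially.

For each mode write $\Lambda P^{-1}=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ with $A\in M_\ell(\R)$.

\begin{DH}
The block $D$ of every mode is Hurwitz.
\end{DH}

Under this assumption we set, for each mode,
\[
A^\e=P^{-1}\diag(I_\ell,\e^{-1}I_{d-\ell})\Lambda,\qquad \bar A=A-BD^{-1}C,\qquad T=\begin{pmatrix}I_\ell&0\\D^{-1}C&I_{d-\ell}\end{pmatrix}P,
\]
\[
\Psi^\e(\s,t)=Re^{tA^\e},\qquad \bar\Psi(\s,t)=RT^{-1}\diag(e^{t\bar A},0)\,T.
\]
The reduced system $\bar\Sigma_\tau$ has dwell time $\tau$ and follows $\dot{\bar x}=\bar A\bar x$ in each mode. At a switch from $\s$ to $\s'$, its state is multiplied by the upper left $\ell'\times\ell$ block of $T(\s')R(\s)T(\s)^{-1}$.

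\subsection{Impulsive switched systems and known results}

Given a bounded set $\mathcal Z$ of pairs of square matrices, let $\Delta_{\mathcal Z,\tau}$ be the single-scale system with dwell time $\tau$ that follows $\dot x=Z_1x$ in mode $(Z_1,Z_2)\in\mathcal Z$ and applies $Z_2$ at the end of each interval. For fixed $\e$, system $\Sigma^\e_{\mathcal K,\tau}$ is of this form.

\begin{lemma}[{\cite{CDHMS}, see \cite[Lemma~1]{HCDMS}}]\label{lem:BW}
Suppose that $\lambda(\Delta_{\mathcal Z,\tau})<+\infty$, which holds if $\tau>0$ or if there are no jumps. Then $\lambda(\Delta_{\mathcal Z,\tau})$ is the supremum of the numbers $\alpha(Z_1)$ and
\[
\frac{\log\rho\big(Z_2^ke^{t_kZ_1^k}\cdots Z_2^1e^{t_1Z_1^1}\big)}{t_1+\dots+t_k},
\]
over all modes $(Z_1,Z_2)$, $(Z_1^i,Z_2^i)$ in $\mathcal Z$, all $k\in\N$ and all positive durations $t_i\ge\tau$. The system is ES if and only if its exponent is negative, and EU if and only if it is positive.
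\end{lemma}

\begin{lemma}[{\cite[Section~3.1, Lemmas~4 and~6, Corollary~1]{HCDMS}}]\label{lem:source}
Let the $D$-Hurwitz assumption hold.
\begin{enumerate}
\item For $\tau>0$, $\lambda(\bar\Sigma_\tau)$ is the supremum of the numbers $\alpha(\bar A(\s))$ and
$\log\rho(\bar\Psi(\s_k,t_k)\cdots\bar\Psi(\s_1,t_1))/\sum_it_i$, over $\s,\s_i\in\mathcal K$, $k\in\N$ and $t_i\ge\tau$.
\item For fixed $\tau>0$, $\lambda(\Sigma^\e_{\mathcal K,\tau})\to\lambda(\bar\Sigma_\tau)$.
\item Let $\mu\in\R$ satisfy $\alpha(\bar A)+\mu<0$ on $\mathcal K$. There is $C$ such that, for small $\e$, all $\s\in\mathcal K$ and all $t\ge C\e|\log\e|$, we have $\alpha(A^\e)+\mu<0$ and $e^{\mu t}\|\Psi^\e(\s,t)-\bar\Psi(\s,t)\|\le C\e$.
\end{enumerate}
\end{lemma}

We also use two classical formulas for a bounded set $\mathcal M$ (see \cite{Jun}). The Berger--Wang formula says that $\jsr(\mathcal M)$ is the supremum of $\rho(M_k\cdots M_1)^{1/k}$ over all products. The Rota--Strang formula says that it is the infimum, over all operator norms, of the supremum of the norms of the elements of $\mathcal M$.

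The next estimate is known \cite[Theorem~2.3]{CS}; a pointwise H\"older estimate was obtained earlier in \cite{EW}. A short proof is included in the Appendix.

\begin{lemma}\label{lem:holder}
Let $\mathcal M,\mathcal M'\subset M_d(\R)$ be nonempty and bounded. If every element of $\mathcal M'$ is within $h\in(0,1]$ of an element of $\mathcal M$, then $\jsr(\mathcal M')\le\jsr(\mathcal M)+Ch^{1/d}$, where $C$ depends only on $d$ and on a bound for $\mathcal M$.
\end{lemma}

\section{Relay systems and statement of the main results}\label{sec:main}

\subsection{Relay systems}

Let $L>0$ and $M_+,M_-,N\in M_\ell(\R)$. The \emph{relay system} $\Upsilon^\e_\tau$ has state $(x_0,x_1,x_2)\in(\R^\ell)^3$, dwell time $\tau$, and the four modes
\begin{equation}\label{relay}
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
0_\pm:&\phantom{\e}\dot x_0=-Lx_0,&\e\dot x_1=M_\pm x_0-x_1,&\e\dot x_2=-x_2,\\[2pt]
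1:&\e\dot x_0=-x_0,&\phantom{\e}\dot x_1=-Lx_1,&\e\dot x_2=x_1-x_2,\\[2pt]
2:&\e\dot x_0=x_2-x_0,&\e\dot x_1=-x_1,&\phantom{\e}\dot x_2=-Lx_2+Nx_1.
\end{array}
\end{equation}
The three groups of variables take turns at being slow. The next group tracks the slow one, and the previous group is erased. The index $j\in\mathbb Z/3\mathbb Z$ of the slow group is called the \emph{phase} of the mode.

A relay system is finite and jump-free, and its matrices $P$ are permutations. In every mode $D=-I$ and $\bar A=-LI$, and the only eigenvalues of $A^\e$ are $-L$ and $-1/\e$.

\subsection{Main results}

A function $f:(0,1]\to\R$ is \emph{slowly oscillating} if $\sup_{t\in[1/2,1]}|f(t\e)-f(\e)|\to0$. This holds whenever $\e f'(\e)\to0$, for example for $f(\e)=\sin\sqrt{|\log\e|}$. We consider the dwell-time laws
\begin{equation}\label{laws}
\tau(\e)\equiv0\qquad\text{or}\qquad\tau(\e)=\e^\beta,\quad\beta\in(0,1)\cap\mathbb Q.
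\end{equation}

\begin{theorem}\label{thm:univ}
Fix one of the laws \eqref{laws}. There exists a family of relay systems of fixed dimension, with $L=2$, $N$ rational, and $M_\pm$ polynomial with rational coefficients in two parameters $(\theta,\vartheta)$, whose exponent $\lambda_{\theta,\vartheta}(\e)=\lambda(\Upsilon^\e_{\tau(\e)})$ has the following properties.
\begin{enumerate}
\item\label{it:real} For every slowly oscillating $f:(0,1]\to[-1,1]$ there is $\theta\in[0,1]$ such that
\[\lambda_{\theta,0}(\e)=f(\e)+o(1).\]
\item\label{it:pattern} There is $\varrho\in(0,1)$ such that for every set $S\subset\N$ some $\theta\in[0,1]$ has the following property. For all large $k$, the system with parameters $(\theta,0)$ and $\e=\varrho^k$ is ES if $k\in S$ and EU if $k\notin S$.
\item\label{it:rational} From a program computing a sequence $(f_k)_{k\in\N}$ in $[-1,1]\cap\mathbb Q$, one can compute rational $\theta,\vartheta$ such that
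\[
\liminf_{\e\searrow0}\lambda_{\theta,\vartheta}(\e)=\liminf_{k\to\infty}f_k,\qquad
\limsup_{\e\searrow0}\lambda_{\theta,\vartheta}(\e)=\limsup_{k\to\infty}f_k.
\]
\end{enumerate}
\end{theorem}

The second theorem sets limits on this behavior, in terms of the dwell time and of the regularity of $f$.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item\label{it:dwell} Let $\mathcal K$ be any compact set of modes in dimension $d$ satisfying the $D$-Hurwitz assumption. If $\tau(\e)\to0$ and $\e^{-1/d}\tau(\e)\to+\infty$, then
\[
\lim_{\e\searrow0}\lambda(\Sigma^\e_{\mathcal K,\tau(\e)})=\sup_{\tau>0}\lambda(\bar\Sigma_\tau)\in\R\cup\{+\infty\}.
\]
\item\label{it:lip} For every $h>0$ there is a smooth $f:(0,1]\to[-1,1]$ with $|\e f'(\e)|\le h$ such that
\[\limsup_{\e\searrow0}|\lambda(\Sigma^\e_{\mathcal K,0})-f(\e)|>0\]
for every finite jump-free system, in every dimension.
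\end{enumerate}
\end{theorem}

Thus a dwell time that tends to zero more slowly than every power of $\e$ guarantees a limit in all dimensions, while none of the powers in \eqref{laws} does.

A real number is \emph{limit-computable} if it is the limit of a computable sequence of rationals. We call $\Delta_{\mathcal Z,\tau}$ \emph{computably presented} if $\tau\ge0$ is rational and $\mathcal Z$ contains a dense sequence that an algorithm approximates to any required accuracy. This allows infinitely many modes, as are needed for $\tilde\Sigma$ in \eqref{sandwich}.

\begin{corollary}\label{cor:comp}
Consider finite, jump-free, rational systems satisfying the $D$-Hurwitz assumption, under arbitrary switching.
\begin{enumerate}
\item For some such system, $\liminf_{\e\searrow0}\lambda(\Sigma^\e_{\mathcal K,0})=-1$ and $\limsup_{\e\searrow0}\lambda(\Sigma^\e_{\mathcal K,0})=1$.
\item The properties ``ES for all small $\e$'' and ``EU for all small $\e$'' are $\Sigma^0_2$-hard, already for four modes in a fixed dimension. Hence neither is decidable with an oracle for the halting problem.
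\item The real numbers that occur as $\lim_{\e\searrow0}\lambda(\Sigma^\e_{\mathcal K,0})$ are exactly the limit-computable ones.
\item For some such system this limit exists and is finite, but differs from the exponent of every computably presented system $\Delta_{\mathcal Z,\tau}$.
\end{enumerate}
\end{corollary}

The third item is in the spirit of the description of the entropies of multidimensional subshifts by Hochman and Meyerovitch \cite{HM}.

\section{Lyapunov exponents of relay systems}\label{sec:exp}

A slow passage through the modes $0_a,1,2$, where $a\in\{+,-\}$, multiplies $x_0$ approximately by $(I+\e N)M_a$, apart from the damping due to $L$. We need to know exactly how quickly such cycles can be performed without losing their gain.

Let $\phi:[0,\infty)\to\mathbb Z/3\mathbb Z$ be piecewise constant, and let $s_1<s_2<\cdots$ be the points in $[0,s]$ of a Poisson process of rate one. Define the numbers of \emph{changes} and of \emph{backward changes} by
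\[
J=\#\{i\mid\phi(s_{i+1})\ne\phi(s_i)\},\qquad K=\#\{i\mid\phi(s_{i+1})=\phi(s_i)-1\}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:poisson}
As $g\searrow0$, uniformly in $\phi$ and $s\ge0$,
\[
\E\big[e^{gJ}2^{-K}\big]\le2\exp\Big((1+o(1))\frac{g\,s}{|\log g|}\Big).
\]
\end{lemma}

\begin{proposition}\label{prop:transfer}
Consider a relay system and a function $\gamma=\gamma(\e)$ with $\gamma\to0$ and $\gamma/\e\to+\infty$. Assume that the following conditions hold for every small $\e$.
\begin{itemize}
\item[(U)] Every product of $k$ matrices from $\{M_\pm,\ (I+\e N)M_\pm,\ 4\e NM_\pm\}$ has norm at most $C_\e e^{\gamma k}$.
\item[(P)] There are $x^*\in\R^\ell$ and a linear form $\psi$ such that $\psi(\Pi x^*)\ge0$ for every, possibly empty, product $\Pi$ of $M_+,M_-,N$. Moreover, for every $\gamma'<\gamma$ there is a sequence of signs $(a_k)$ such that, for infinitely many $k$,
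\[\psi\big((I+\e N)M_{a_k}\cdots(I+\e N)M_{a_1}x^*\big)\ge e^{\gamma'k}.\]
\end{itemize}
Then, for every $\beta\in(0,1)$,
\[
\lambda(\Upsilon^\e_0)+L\sim\frac{\gamma}{3\e|\log\gamma|},\qquad
\lambda(\Upsilon^\e_{\e^\beta})+L\sim\frac{\gamma}{3\e^\beta}.
\]
\end{proposition}

\begin{proof}
Set $r=(1-\e L)^{-1}$, $s=t/(r\e)$ and $y=e^{Lt}(x_0,x_1,x_2)$. Then \eqref{relay} becomes $dy/ds=(Q_\s-I)y$, where
\[
Q_{0_\pm}y=(y_0,\ rM_\pm y_0,\ 0),\qquad Q_1y=(0,\ y_1,\ ry_1),\qquad Q_2y=(ry_2,\ 0,\ y_2+r\e Ny_1).
\]
The exponent of this system in the time $s$ is $r\e(\lambda+L)$. Its flow is $e^{-s}$ times the Peano--Baker series of $Q_{\s(\cdot)}$, that is,
\begin{equation}\label{unif}
y(s)=\E\big[\cdots Q_{\s(s_2)}Q_{\s(s_1)}\big]\,y(0),
\end{equation}
where the product runs over the Poisson points in $[0,s]$.

\emph{Upper bound.} Let $g=\gamma/3+\log r$. Since $\gamma/\e\to\infty$, we have $g\sim\gamma/3$. Let $\phi$ be the phase of the signal. We claim that each product $\Pi$ in \eqref{unif} satisfies
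\begin{equation}\label{claim}
\|\Pi\|\le C_\e e^{gJ}2^{-K}.
\end{equation}
We may assume that $\Pi\ne0$. Since $Q_{0_\pm}Q_1=Q_1Q_2=0$, phase $1$ is never followed by phase $0$, and phase $2$ is never followed by phase $1$. Thus any stretch of points without phase $0$ consists of $i$ points of phase $1$ followed by $k$ points of phase $2$. Since $Q_1^2=Q_1$ and $Q_2^3=Q_2^2$, the products over such stretches are uniformly bounded. This takes care of the initial and final stretches.

The vector $Q_{0_a}y$ depends only on $y_0$, and $Q_{0_a}$ leaves $y_0$ unchanged. From a point of mode $0_a$ to the next point of phase $0$, the component $y_0$ is multiplied by
\[
\begin{cases}
I&\text{if }i=k=0,\\
r^3M_a&\text{if }i\ge1,\ k=1,\\
r^3(I+\e N)M_a&\text{if }i\ge1,\ k\ge2,\\
r^3\e NM_a&\text{if }i=0,\ k\ge2,
\end{cases}
\]
and by $0$ in the remaining cases. Let $n_1$ count the excursions of the second and third types, and $n_2$ those of the fourth. Then $J\ge3n_1+2n_2$ and $K\le n_2+1$. By (U),
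\[\|\Pi\|\le C_\e e^{3g(n_1+n_2)}4^{-n_2},\]
which gives \eqref{claim} as soon as $e^g\le2$.

For $\tau=0$, \eqref{unif}, \eqref{claim} and Lemma~\ref{lem:poisson} yield $r\e(\lambda+L)\le(1+o(1))g/|\log g|$. For $\tau>0$ we have $J\le t/\tau$, and hence
\begin{equation}\label{dwellbound}
\lambda(\Upsilon^\e_\tau)+L\le g/\tau.
\end{equation}
These are the two required upper bounds.

\emph{Lower bound.} Let $\mathcal C$ be the convex cone generated by the vectors $\Pi x^*$ in (P). Every $Q_\s$ preserves $\mathcal C^3$, and $\psi\ge0$ on $\mathcal C$. So, for $y(0)=(x^*,0,0)$, every realization in \eqref{unif} contributes a nonnegative amount to $\psi(y_0(s))$.

Apply the modes $0_{a_1},1,2,0_{a_2},1,2,\dots$, each for a duration $S$ in the time $s$. With probability $(1-(1+S)e^{-S})^{3k}$, each of the first $3k$ intervals contains at least two points. On this event each cycle multiplies $y_0$ by $r^3(I+\e N)M_{a_i}$. Using (P) and $r\ge1$, and letting $\gamma'\nearrow\gamma$, we get
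\[
r\e(\lambda+L)\ge\frac{\gamma+3\log(1-(1+S)e^{-S})}{3S}.
\]
For $\tau=0$ take $S=|\log\gamma|+2\log|\log\gamma|$. For $\tau=\e^\beta$ take $S=\e^{\beta-1}/r$, which respects the dwell time. In both cases $(1+S)e^{-S}=o(\gamma)$, and the lower bounds follow.
\end{proof}

We next construct matrices satisfying (U) and (P). Let $\mathcal A$ be a finite alphabet. A \emph{representation} consists of a space $U=\R^n$, a vector $\xi\in U$ and matrices $(E_u)_{u\in\mathcal A}$ such that the products $E_w=E_{u_k}\cdots E_{u_1}$, for $w=u_1\dots u_k$, grow at most polynomially in $k$. It \emph{computes} a function $\eta:\mathcal A^*\to\R$ if $\eta(w)=\varphi_\eta(E_w\xi)$ for some linear form $\varphi_\eta$.

\begin{proposition}\label{prop:words}
Suppose that a representation computes the constant $1$ and two functions $\eta,\kappa:\mathcal A^*\to[0,1]$. Let $q\ge2$ and $p\ge1$ be integers with $2^p>\#\mathcal A$. Set $\delta=\e^{1/q}$ and
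\begin{equation}\label{gamma}
\gamma(\e)=\sup_{w\in\mathcal A^*}\frac{\log\big(1-\kappa(w)+\delta\eta(w)\big)}{p\,(|w|+1)}.
\end{equation}
There are matrices $M_\pm,N$, independent of $\e$, that satisfy (U) and (P) whenever $\gamma(\e)>0$ and $\delta\le1/4$. The entries of $M_\pm$ are integer polynomials in those of $E_u,\xi,\varphi_1,\varphi_\eta,\varphi_\kappa$, and the nonzero entries of $N$ are entries of $\xi$.
\end{proposition}

\begin{proof}
Add a letter $\#$ to $\mathcal A$. On $H=U^q\times\R$ define
\begin{align*}
\mathsf M_u(v_1,\dots,v_q,h)&=(E_uv_1,\dots,E_uv_q,0),\qquad u\in\mathcal A,\\
\mathsf M_\#(v_1,\dots,v_q,h)&=(c_1\xi,\dots,c_q\xi,\varphi_\eta(v_1)),\qquad c_i=(\varphi_1-\varphi_\kappa)(v_i)+\varphi_\eta(v_{i+1}),\\
\mathsf N(v_1,\dots,v_q,h)&=(0,\dots,0,h\xi,0),
\end{align*}
where $v_{q+1}=0$. Fix a map from $\{+,-\}^p$ onto $\mathcal A\cup\{\#\}$. Let $\R^\ell$ be the direct sum of copies $H_o$ of $H$, indexed by the sign words $o$ of length less than $p$. If $|o|<p-1$, the matrix $M_a$ maps $H_o$ identically onto $H_{oa}$. If $|o|=p-1$, it maps $H_o$ to $H_\emptyset$ by $\mathsf M_u$, where $u$ is the letter coded by $oa$. The matrix $N$ acts as $\mathsf N$ on $H_\emptyset$ and as zero on the other copies.

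To prove (U), it suffices to apply a product to a vector lying in one copy. Note that $\mathsf N\mathsf M_u=0$ for $u\in\mathcal A$. Hence the product either annihilates the vector or applies one letter matrix every $p$ steps, each $\mathsf M_\#$ being followed by $I$, by $I+\e\mathsf N$ or by $4\e\mathsf N$. After a letter $\#$ the state has the form $(c_1\xi,\dots,c_q\xi,h)$, and $h$ has no influence on later steps. A subsequent block $w\#$ maps $c\in\R^q$, in these three cases, to
\[
(1-\kappa)c+\eta\,(c_2,\dots,c_q,0),\qquad(1-\kappa)c+\eta\,(c_2,\dots,c_q,\e c_1),\qquad(0,\dots,0,4\e\eta c_1),
\]
where $\kappa=\kappa(w)$ and $\eta=\eta(w)$. The new value of $|h|$ is at most $|c_1|$. In the norm $|c|_\delta=\sum_i\delta^{q-i}|c_i|$ we have $|(c_2,\dots,c_q,\e c_1)|_\delta=\delta|c|_\delta$. So the first two maps have norm at most $1-\kappa+\delta\eta$, and the third has norm at most $4\delta\le1$. All three norms are at most $e^{\gamma p(|w|+1)}$. The part of the product up to the first $\#$ and the part after the last one grow at most polynomially in their lengths. Since $\gamma>0$, (U) follows.

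For (P), take $x^*=(\xi,\dots,\xi,0)\in H_\emptyset$, and let $\psi$ be $\sum_i\delta^{q-i}\varphi_1(v_i)$ on each copy. By induction, every $\Pi x^*$ lies in one copy and has the form $(c_1E_w\xi,\dots,c_qE_w\xi,h)$ with $c_i,h\ge0$. Hence $\psi(\Pi x^*)=|c|_\delta\ge0$. If the code of $w\#$ is repeated periodically, each period of factors $(I+\e N)M_a$ multiplies $\psi$ by exactly $1-\kappa(w)+\delta\eta(w)$. Choosing $w$ almost optimal in \eqref{gamma} gives (P).
\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}\label{sec:proof1}

\subsection{Programs and their encoding}

A \emph{counter} holds a positive number, initially $1$. There are three \emph{commands}: multiply the counter by $2$, divide it by $3$, and \emph{commit} its current value.

Fix a universal Turing machine with a one-sided tape and three distinguished states, one for each command. Given as input a program for an infinite sequence of commands, it runs forever and visits the distinguished states in that order. A configuration is written as the word of tape symbols, with the state attached to the scanned symbol. Let $\mathcal P$ be the resulting finite alphabet, together with a separator $\diamond$. A letter containing a distinguished state carries the corresponding command, and all other letters are \emph{neutral}.

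Every finite or infinite word $v$ over $\mathcal P$ can now be executed on the counter, whether or not it describes a computation. Let $G_n(v)$ be the last value committed by its first $n$ letters, or $1$ if there is none. Note that $0<G_n(v)\le2^n$.

Set $b=2\#\mathcal P+1$ and identify the letters with the digits $2,4,\dots,b-1$. Let $\val(v)=\sum_iv_ib^{-i}\in[0,1]$. If $v\ne v'$ are finite or infinite words whose longest common prefix has length $j$, then
\begin{equation}\label{cantor}
b^{-j-1}\le|\val(v)-\val(v')|\le b^{-j}.
\end{equation}
Indeed, after padding with zeros, the digits in position $j+1$ differ by at least $2$, and the later digits contribute at most $b^{-j-1}$.

We now describe the \emph{history} of the machine on an input of the above kind. Write the initial configuration $\mathsf c_0$ on at least two cells, with the head on the first one. Write the configuration $\mathsf c_t$ at time $t$ on $|\mathsf c_0|+t$ cells, so that the head is never on the last cell. The history is $\mathsf c_0\diamond\mathsf c_1\diamond\mathsf c_2\diamond\cdots$.

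The last symbol of $\mathsf c_{t+1}$ is a blank. Each of its other symbols is determined by the symbol in the same position of $\mathsf c_t$ and its neighbors. So there is a deterministic finite-state transducer $\mathsf T$, independent of the input, that works as follows. On reading the $(i+1)$th symbol of $\mathsf c_t$, for $i\ge1$, it outputs the $i$th symbol of $\mathsf c_{t+1}$. On reading $\diamond$ it outputs the last two symbols of $\mathsf c_{t+1}$, followed by $\diamond$. We extend its transitions arbitrarily to ill-formed words and write $\mathsf T(v)$ for its output on $v$. Define
\[
\pi(v)=\big(\val(v)-\theta-\vartheta\val(\mathsf T(v))\big)^2,\qquad v\in\mathcal P^*.
\]

\begin{definition}
The pair $(\theta,\vartheta)$ \emph{encodes} $\omega\in\mathcal P^\N$ if, for every $v\in\mathcal P^*$,
\begin{equation}\label{encode}
b^{-2j(v)-2}\le\pi(v)\le b^{-2j(v)},
\end{equation}
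where $j(v)\le|v|$ is the length of the longest common prefix of $v$ and $\omega$.
\end{definition}

\begin{lemma}\label{lem:encode}
Every $\omega\in\mathcal P^\N$ is encoded by $(\val(\omega),0)$. If $\omega$ is a history and $v_0=\mathsf c_0\diamond$, then $\omega$ is also encoded by the rational pair $(\val(v_0),b^{-|v_0|})$.
\end{lemma}

\begin{proof}
The first assertion is \eqref{cantor}. For the second, we have $\pi(v)=(\val(v)-\val(v_0\mathsf T(v)))^2$. After reading $j$ letters of $\omega$, the transducer has output a prefix of $\mathsf c_1\diamond\mathsf c_2\diamond\cdots$ of length at least $j-1$. Since $|v_0|\ge3$, the word $v_0\mathsf T(v)$ begins with the first $j(v)+1$ letters of $\omega$. It is therefore different from $v$, and their longest common prefix has length $j(v)$. Now apply \eqref{cantor}.
\end{proof}

\subsection{Construction of the family}\label{sec:family}

If $\tau\equiv0$, set $\beta=1$ and $\iota=2$. If $\tau=\e^\beta$ with $\beta<1$, set $\iota=1$. Fix integers $2\le m\le q$ with $m/q\le\beta$. Theorem~\ref{thm:univ} will use $m/q=\beta$, and smaller ratios will be used in Section~\ref{sec:rates}.

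Let $\B=b^4$ and $\mathcal A=\mathcal P\times\{0,\dots,\B-1\}$. A word $w\in\mathcal A^*$ has two tracks, a word $w'\in\mathcal P^*$ and a string of digits $w''$. Define
\[
z=\sum_iw''_i\B^{-i},\qquad n=\min\{i\mid w''_i\ne0\},\qquad G=G_n(w'),
\]
with $n=|w|$ if $z=0$. When $z\ne0$ we have $\B^{-n}\le z<\B^{1-n}$. The gain and the loss are
\begin{equation}\label{etakappa}
\eta(w)=\frac12\,n^\iota z^{m-1},\qquad\kappa(w)=\frac1{2m}\Big((m-1)\,n^\iota Gz^m+\pi(w')\Big).
\end{equation}
For $z\neq0$ we have $n^\iota z^{m-1}\le n^2\B^{1-n}\le1$ and $n^\iota Gz^m\le n^22^n\B^{2-2n}\le2$. So $\eta$ and $\kappa$ take values in $[0,1]$ whenever $(\theta,\vartheta)$ encodes some word.

\begin{lemma}\label{lem:rep}
A single rational representation, independent of $(\theta,\vartheta)$, computes $1$, $\eta$ and $\kappa$. The forms $\varphi_1,\varphi_\eta$ are rational, and $\varphi_\kappa$ has entries in $\mathbb Q[\theta,\vartheta]$.
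\end{lemma}

\begin{proof}
Call a function \emph{tame} if it is computed by a rational representation and a rational form. Tensor products of representations show that products of tame functions are tame. Direct sums show that finitely many tame functions have a common representation. After expanding the square in $\pi$, it therefore suffices to show that $1$, $n$, $z$, $Gz$, $\val(w')$ and $\val(\mathsf T(w'))$ are tame.

Consider a deterministic finite automaton with finitely many registers. Suppose that each transition updates the registers by a rational lower triangular matrix with diagonal entries in $[0,1]$. Products of these finitely many matrices grow at most polynomially. Taking one copy of the register space for each state of the automaton, we see that the final content of any register is tame, for rational initial contents. We apply this three times.

For $1$ and $n$, use the registers $(1,n)$, and add the first to the second at each letter up to and including the first nonzero digit.

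For $\val(\mathsf T(w'))$, start from $(t,v)=(1,0)$. When $\mathsf T$ outputs the word $o$, apply $(t,v)\mapsto(b^{-|o|}t,\ v+\val(o)t)$. The functions $\val(w')$ and $z$ are obtained in the same way.

For $Gz$, use registers $(t_1,t_2,v)$, initially $(1,1,0)$. After $i$ letters, $t_1$ and $t_2$ are $\B^{-i}$ times the current and the committed values of the counter, where commands after position $n$ are ignored. At letter $i$, after updating $t_1$ and $t_2$, add $w''_it_2$ to $v$. The update is lower triangular, with diagonal entries at most $2/\B$, $1/\B$ and $1$, and the final value of $v$ is $Gz$.
\end{proof}

Fix $p$ with $2^p>\#\mathcal A$. The construction in Proposition~\ref{prop:words}, with $L=2$, now gives a family of relay systems of the form required in Theorem~\ref{thm:univ}. Put
\[
\nu=\nu(\e)=\log_\B\frac1\delta=\frac{|\log\e|}{q\log\B},\qquad
c=\begin{cases}(12m^3p\log\B)^{-1}&\text{if }\beta=1,\\(12m^2p)^{-1}&\text{if }\beta<1,\end{cases}
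\qquad F(G)=cG^{1-m}-2.
\]
The function $F$ is a decreasing homeomorphism from $(0,\infty)$ onto $(-2,\infty)$. The next proposition says that the exponent at $\e$ is determined by the values committed near position $\nu(\e)$ of the program.

\begin{proposition}\label{prop:master}
For every $\bar G\ge1$ there is $W\in\N$ with the following property. If $(\theta,\vartheta)$ encodes $\omega$, and $G_n=G_n(\omega)\in[1/\bar G,\bar G]$ for all $n$, then
\begin{equation}\label{master}
\min_{|n-\nu|\le W}F(G_n)-o(1)\ \le\ \e^{\beta-m/q}\big(\lambda_{\theta,\vartheta}(\e)+2\big)-2\ \le\ \max_{|n-\nu|\le W}F(G_n)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Choose $W$ such that $\B^{W-1}\ge2\bar G$ and $m(1+t)^2\B^{1-t}\le\bar G^{1-m}$ for all $t\ge W$. Let $G_-$ and $G_+$ be the minimum and maximum of $G_n$ over $|n-\nu|\le W$. We first prove that the function \eqref{gamma} satisfies
\begin{equation}\label{gammaest}
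(1-o(1))\,G_+^{1-m}\le\frac{4m^2p\,\gamma}{\delta^m\nu^{\iota-1}}\le(1+o(1))\,G_-^{1-m}.
\end{equation}
Set $\zeta=z/\delta$. By \eqref{etakappa},
\begin{equation}\label{net}
2m(\delta\eta-\kappa)=\delta^mn^\iota h_G(\zeta)-\pi(w'),\qquad h_G(\zeta)=m\zeta^{m-1}-(m-1)G\zeta^m.
\end{equation}
On $[0,\infty)$ the function $h_G$ has maximum $G^{1-m}$, attained at $\zeta=1/G$. It is nonpositive for $\zeta\ge2/G$.

For the upper bound in \eqref{gammaest}, only words with $\delta\eta>\kappa$ matter, and these have $z\ne0$. If $j(w')<n$, then $\pi(w')\ge b^{-2n}$ by \eqref{encode}, while the first term of \eqref{net} is at most $m\delta n^2b^{4-4n}$. For small $\e$ the latter is smaller than $b^{-2n}$ for all $n\ge1$. We may thus assume that $j(w')\ge n$, so that $G=G_n(\omega)$. Since $\B^{\nu-n}\le\zeta<\B^{\nu-n+1}$, there are three cases for $\nu\ge1$.
\begin{itemize}
\item If $n<\nu-W$, then $\zeta\ge2\bar G\ge2/G$ and $h_G(\zeta)\le0$.
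\item If $n=\nu+t$ with $t>W$, then $n^\iota h_G(\zeta)\le\nu^\iota m(1+t)^2\B^{1-t}\le\nu^\iota G_-^{1-m}$.
\item If $|n-\nu|\le W$, then $n^\iota h_G(\zeta)\le(\nu+W)^\iota G_-^{1-m}$.
\end{itemize}
Consequently,
\[0<2m(\delta\eta-\kappa)\le\delta^m(\nu+W)^\iota G_-^{1-m}-\pi(w').\]
In particular $b^{-2|w|-2}\le\pi(w')\le C\nu^2b^{-4m\nu}$, so that $|w|\ge2m\nu-O(\log\nu)$. Together with $\log(1+x)\le x$, these two estimates give the upper bound.

For the lower bound take $|w|=\lceil2m\nu\rceil$. Let $w'$ be a prefix of $\omega$, and let $w''$ consist of the first $|w|$ digits of $\delta/G_+$ in base $\B$. Then $|n-\nu|\le W$, so $G\le G_+$. Also $\zeta=1/G_++o(1)$, which gives $h_G(\zeta)\ge h_{G_+}(\zeta)=G_+^{1-m}-o(1)$. Finally $\pi(w')\le b^{-2|w|}\le\delta^m=o(\delta^m\nu^\iota)$. Inserting this word in \eqref{net} and \eqref{gamma} completes the proof of \eqref{gammaest}.

Since $\delta^m=\e^{m/q}$, and $\iota=2$ when $m=q$, it follows that $\gamma\to0$ and $\gamma/\e\to\infty$. Moreover $|\log\gamma|\sim m\nu\log\B$. Propositions~\ref{prop:transfer} and~\ref{prop:words} apply. For both types of dwell-time law they give
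\[
\e^{\beta-m/q}\big(\lambda_{\theta,\vartheta}(\e)+2\big)\sim c\,\frac{4m^2p\,\gamma}{\delta^m\nu^{\iota-1}},
\]
and \eqref{master} follows from \eqref{gammaest}.
\end{proof}

\begin{remark}
For the parameters in Proposition~\ref{prop:master} and any fixed $\tau>0$, \eqref{dwellbound} and a constant signal show that $\lambda(\Upsilon^\e_\tau)\to-2$. So $\lambda(\bar\Sigma_\tau)=-2$ for every $\tau>0$, whatever the program is.
\end{remark}

For the rest of this section let $m/q=\beta$, so that the middle term of \eqref{master} is $\lambda_{\theta,\vartheta}(\e)$. Let $\mathcal I\subset(0,\infty)$ be a compact interval containing $1$ and $F^{-1}([-3/2,3/2])$. Choose $\bar G$ with $\mathcal I\subset[1/\bar G,\bar G]$, and let $W$ be the corresponding integer.

\begin{lemma}\label{lem:steer}
There are positive integers $l_2\le l_3\le\cdots$ with the following property. Given $i\ge2$, a counter value in $\mathcal I$ and a target $y\in[-1,1]$, there is a word of length $l_i$ whose only commit is its last letter and which commits a value $G\in\mathcal I$ with $|F(G)-y|<1/i$.
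\end{lemma}

\begin{proof}
Since $\log2/\log3$ is irrational, the numbers $2^j3^{-k}$ with $j,k\ge0$ are dense in $(0,\infty)$. So for each pair in $\mathcal I\times[-1,1]$ some such multiplier achieves the strict inequality, and it does so on a neighborhood of that pair. By compactness, finitely many multipliers suffice for each $i$. Pad with neutral letters and end with a commit.
\end{proof}

We call such a word a \emph{steering word} of index $i$.

\subsection{Proof of item~\ref{it:real} of Theorem~\ref{thm:univ}}\label{sec:real}

Let $y_n=f(\B^{-qn})$. By slow oscillation, $y_{n+1}-y_n\to0$ and $\max_{|n-\nu(\e)|\le W}|y_n-f(\e)|\to0$.

Build $\omega$ by concatenating steering words, where a word starting at position $n$ has target $y_n$. The first word has index $2$. After a word of index $i$, the next word has index $i+1$ if its starting position $n$ satisfies $l_{i+2}\sup_{k\ge n}|y_{k+1}-y_k|\le1/i$, and index $i$ otherwise. The indices tend to infinity.

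Consider a word of index $i\ge3$ starting at $n$. By construction, $l_{i+1}\sup_{k\ge n}|y_{k+1}-y_k|\le1/(i-1)$. The value it commits is in force only at positions $k\in[n,n+2l_{i+1}]$, and at these positions $|F(G_k)-y_k|\le1/i+2/(i-1)$. Hence $F(G_k)-y_k\to0$, and all $G_k$ lie in $\mathcal I$. With $\theta=\val(\omega)$, Lemma~\ref{lem:encode} and Proposition~\ref{prop:master} give $\lambda_{\theta,0}(\e)=f(\e)+o(1)$. \qed

\subsection{Proof of item~\ref{it:pattern} of Theorem~\ref{thm:univ}}

Let $l=l_2+2W$ and $\varrho=\B^{-ql}$, so that $\nu(\varrho^k)=kl$. In positions $(k-1)l+W+1,\dots,kl-W$ of $\omega$ place a steering word of index $2$, with target $-1$ if $k\in S$ and $+1$ otherwise. Fill the other positions with neutral letters. Then $F(G_n)$ is within $1/2$ of the $k$th target for $|n-kl|\le W$. Take $\theta=\val(\omega)$. By Proposition~\ref{prop:master}, $\lambda_{\theta,0}(\varrho^k)$ has the sign of that target for large $k$, and Lemma~\ref{lem:BW} concludes the proof. \qed

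\subsection{Proof of item~\ref{it:rational} of Theorem~\ref{thm:univ}}

Consider the following algorithm. At stage $k$ it searches for a multiplier $2^i3^{-j}$ that brings the counter to a value $G$ with $|F(G)-f_k|<1/(2k)$. It issues the corresponding commands and then commits. Each search terminates, because such multipliers exist, $c$ is computable and the inequality is strict.

From the program for $(f_k)$ we can write down a program for this sequence of commands. Let $\omega$ be the history of the universal machine on it. Lemma~\ref{lem:encode} provides, effectively, a rational pair $(\theta,\vartheta)$ encoding $\omega$.

All $G_n$ lie in $\mathcal I$. From the $k$th commit until the next one, $F(G_n)$ is constant and within $1/(2k)$ of $f_k$. The lengths of these intervals tend to infinity, since the head symbols of $\mathsf c_t$ and $\mathsf c_{t+1}$ are at least $|\mathsf c_t|$ positions apart. So for large $k$ the $k$th interval contains a whole window $\{n\mid|n-\nu(\e_k)|\le W\}$, and \eqref{master} gives $\lambda_{\theta,\vartheta}(\e_k)-f_k\to0$, with $\e_k\to0$. On the other hand, as $\e\searrow0$ the window meets only intervals whose indices tend to infinity. By \eqref{master}, every limit point of $\lambda_{\theta,\vartheta}$ therefore lies in $[\liminf f_k,\limsup f_k]$. \qed

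\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof2}

\subsection{Proof of item~\ref{it:dwell} of Theorem~\ref{thm:sharp}}

Let $\bar\lambda=\sup_{\tau>0}\lambda(\bar\Sigma_\tau)$. For each $\tau_0>0$ and small $\e$ we have $\lambda(\Sigma^\e_{\mathcal K,\tau(\e)})\ge\lambda(\Sigma^\e_{\mathcal K,\tau_0})$. By Lemma~\ref{lem:source}(2), the lower limit is at least $\bar\lambda$.

Suppose now that $\bar\lambda<\infty$, and fix $\mu<-\bar\lambda$. By Lemma~\ref{lem:source}(1), the matrices $\bar A+\mu I$ form a compact set of Hurwitz matrices. Hence
\[\mathcal M=\{e^{\mu t}\bar\Psi(\s,t)\mid\s\in\mathcal K,\ t>0\}\]
is bounded. A finite product of its elements respects some positive dwell time, so by the same lemma its spectral radius is at most $1$. The Berger--Wang formula gives $\jsr(\mathcal M)\le1$.

For small $\e$, Lemma~\ref{lem:source}(3) shows that each element of
\[\mathcal M'=\{e^{\mu t}\Psi^\e(\s,t)\mid\s\in\mathcal K,\ t\ge\tau(\e)\}\]
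is within $C\e$ of an element of $\mathcal M$. By Lemma~\ref{lem:holder}, $\jsr(\mathcal M')\le1+C\e^{1/d}$. A product of $k$ elements of $\mathcal M'$ thus has spectral radius at most $\exp(Ck\e^{1/d})$, and its duration is at least $k\tau(\e)$. Since also $\alpha(A^\e)+\mu<0$, Lemma~\ref{lem:BW} yields
\[
\lambda(\Sigma^\e_{\mathcal K,\tau(\e)})+\mu\le C\e^{1/d}/\tau(\e)\longrightarrow0.
\]
Letting $\mu\nearrow-\bar\lambda$ completes the proof. \qed

\subsection{Proof of item~\ref{it:lip} of Theorem~\ref{thm:sharp}}

We use a counting argument. A finite jump-free system has the form $\dot X=(\e^{-1}A_\s+B_\s)X$. Let $\mathcal C_j$ be the class of systems of this form with dimension at most $j$, at most $j$ modes, and $\|A_\s\|,\|B_\s\|\le j$. The \emph{profile} of a system is its exponent under arbitrary switching, regarded as a function of $s=|\log\e|$.

For $\e\le1$, the number $\e\lambda$ is the logarithm of the joint spectral radius of the set of time-one flows of $X'=(A_\s+\e B_\s)X$. On $\mathcal C_j$ these flows have norm at most $e^{2j}$, and their joint spectral radius is at least $e^{-2j}$. They are Lipschitz in the data, uniformly in the signal and in $\e$. By Lemma~\ref{lem:holder}, for large $u\in\N$, changing the data by at most $e^{-3ju}$ changes the profile on $[u,2u]$ by at most $C_je^{-u}$. The data range over finitely many bounded subsets of finite-dimensional spaces. So, after increasing $C_j$, there are at most $e^{C_ju}$ functions on $[u,2u]$ such that every profile from $\mathcal C_j$ is uniformly within $C_je^{-u}$ of one of them.

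We may assume that $h\le1$. Fix a smooth function $\chi$ supported in $(0,1)$, with $|\chi|,|\chi'|\le1$ and $\chi(1/2)=1/4$. Fix an integer $n_j>C_j/\log2$, and consider the $2^{n_ju}$ functions
\[
s\longmapsto\frac h{n_j}\sum_{i=0}^{n_ju-1}\pm\chi\big(n_j(s-u)-i\big).
\]
They are supported in $(u,2u)$, bounded by $1$ and $h$-Lipschitz. Their mutual uniform distances are at least $h/(2n_j)$. If each were within $h/(8n_j)$ of a profile on $[u,2u]$, then for large $u$ two of them would be at distance less than $h/(4n_j)$ from the same one of the $e^{C_ju}$ functions above, which is impossible. So for every large $u$, one of them is at distance more than $h/(8n_j)$ on $[u,2u]$ from every profile from $\mathcal C_j$.

Choose a sequence $(j_k)$ taking every positive integer value infinitely often. Choose sufficiently large $u_k$ with $u_{k+1}>2u_k$, and such a function for each pair $(j_k,u_k)$. Their sum, evaluated at $s=|\log\e|$, is the required $f$. \qed

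\section{Applications}\label{sec:appl}

\subsection{Algorithmic limits of order reduction}

We first note that the exponent of a single-scale system $\dot X=A_\s X$ with finitely many rational modes, under arbitrary switching, can be computed to any accuracy. Lemma~\ref{lem:BW}, with rational durations, gives a computable sequence of lower bounds whose supremum is $\lambda$. For upper bounds, submultiplicativity gives $\lambda=\inf_{k\in\N}k^{-1}\log\sup\|\Phi(k)\|$. On an interval of length $1/n$ the flow is $I+\tilde A/n+O(n^{-2})$, with $\tilde A$ in the convex hull of the modes and an explicit constant. The norm of a product is convex in each factor. Hence $\sup\|\Phi(k)\|$ differs from $\max\|(I+A_{\s_{kn}}/n)\cdots(I+A_{\s_1}/n)\|$ by an explicit error of order $1/n$, and so it is computable.

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
We use item~\ref{it:rational} of Theorem~\ref{thm:univ} with $\tau\equiv0$.

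1. Take $f_k=(-1)^k$.

2. Given a Turing machine, let $f_k=1$ if it prints an output at step $k$, and $f_k=-1$ otherwise. If it prints finitely often, the exponent tends to $-1$ and the system is ES for all small $\e$. Otherwise the upper limit is $1$, and the system is EU for some arbitrarily small $\e$. Printing finitely often is a $\Sigma^0_2$-complete property \cite{Soa}. For instability, replace $f_k$ by $-f_k$.

3. A finite limit is the limit of the uniformly computable numbers $\lambda(\Sigma^{1/k}_{\mathcal K,0})$, so it is limit-computable. Conversely, let $x=\lim x_k$ for a computable rational sequence, and let $n\in\N$ bound $|x_k|$. Take $f_k=x_k/n$, and then multiply every $\Lambda$ by $n$. This rescales time and multiplies the exponent by $n$.

4. By Lemma~\ref{lem:BW} and the continuity of $\alpha$ and $\rho$, a finite exponent of a computably presented system is the supremum of a computable sequence of rationals. Let $S\subset\N$ be the halting set and $x=-\sum_{k\in S}2^{-k}$. This number is the infimum of a computable nonincreasing sequence, so it is limit-computable. If it were also the supremum of a computable sequence, it would be computable, and so would $S$. By item~3, $x$ is the limit for some system.
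\end{proof}

An oracle for the halting problem determines the sign of a computable real number. By item~2, no algorithm can therefore decide stability for small $\e$ by constructing finite, jump-free, rational single-scale systems and asking for the signs of their exponents under arbitrary switching. This does not follow from the undecidability proved in \cite{SLL}, which concerns exactly those signs.

\subsection{Intermediate growth rates}\label{sec:rates}

The criteria in \cite{HCDMS} detect exponents of order $1$ and of order $1/\e$. Every rational power in between also occurs, with an arbitrary slowly oscillating coefficient.

\begin{proposition}
For every rational $a\in(0,1)$ there is a one-parameter family of relay systems with the following property under arbitrary switching. For each slowly oscillating $f:(0,1]\to[-1,1]$, some member of the family has exponent $\e^{-a}(2+f(\e)+o(1))$.
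\end{proposition}

\begin{proof}
In Section~\ref{sec:family} take $\beta=1$, $m/q=1-a$ and $\vartheta=0$. Choose $\omega$ as in Section~\ref{sec:real}, whose construction does not use the relation $m/q=\beta$, and apply \eqref{master}.
\end{proof}

\subsection{An explicit example}

The absence of a threshold does not require a Turing machine. Take an alphabet with one letter, so that a word is determined by its length $n\ge0$. Let $p=1$, $q=2$, $L=1/10$, $U=\R^4$ and
\[
E=\begin{pmatrix}1&0&0&0\\0&1/16&0&0\\0&0&1/4&0\\0&0&1/4&1/4\end{pmatrix},\qquad
\xi=\begin{pmatrix}1\\1\\1\\0\end{pmatrix},\qquad
\varphi_1(v)=v_1,\quad\varphi_\kappa(v)=v_2,\quad\varphi_\eta(v)=2v_4.
\]
Then $\kappa=16^{-n}$ and $\eta=2n4^{-n}$. The proof of Proposition~\ref{prop:words} gives explicit rational $9\times9$ matrices $M_\pm,N$, and hence a relay system of dimension $27$.

Define $\nu$ here by $\nu4^\nu=\e^{-1/2}$, and let $\zeta_n=4^{\nu-n}$. Then
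\[
\frac{\sqrt\e\,\eta-\kappa}{n+1}=\e\nu\Big(\frac{2n}{n+1}\zeta_n-\frac\nu{n+1}\zeta_n^2\Big).
\]
The bracket is negative for $n\le\nu-1$, and it is at most $1/8$ for $n\ge\nu+2$. In between it equals $2\zeta_n-\zeta_n^2+o(1)$. Let $\chi(\nu)=\max_{n\in\mathbb Z}(2\zeta_n-\zeta_n^2)$. This function has period one. Its maximum is $1$, and its minimum is $16/25$, attained when some $\zeta_n$ equals $2/5$. Hence $\gamma=\e\nu(\chi(\nu)+o(1))$ and $|\log\gamma|\sim4\nu\log2$. Proposition~\ref{prop:transfer} gives
\[
\lambda(\Upsilon^\e_0)=\frac{\chi(\nu)}{12\log2}-\frac1{10}+o(1).
\]
The upper limit is approximately $0.020$ and the lower limit approximately $-0.023$. So the system passes from ES to EU and back infinitely often as $\e\searrow0$.

\section{Conclusion}

When slow and fast variables exchange roles, the $D$-Hurwitz assumption implies neither a limit for the maximal Lyapunov exponent nor a stability threshold. Four modes without jumps produce every slowly oscillating profile with values in $[-1,1]$, under arbitrary switching or under a dwell time $\e^\beta$ with $\beta\in(0,1)$ rational. A general reduction theorem must therefore assume more. One sufficient assumption is a vanishing dwell time much larger than $\e^{1/d}$.

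The examples rely on exact relations among their coefficients, and we do not claim that their behavior is generic. The dimension of the universal families is large and grows as $\beta$ decreases. We have not determined the smallest dimension in which the threshold can fail, nor whether $1/d$ is the optimal exponent for a given $d$.

\section{Appendix: Poisson sampling and a H\"older estimate}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
All asymptotic notation in this proof refers to $g\searrow0$ and is uniform in $\phi$. Let $H=\lceil|\log g|^2\rceil$. We first show that on an interval of length $H$,
\begin{equation}\label{window}
\E[e^{gJ}2^{-K}]\le1+(1+o(1))\frac{gH}{|\log g|}.
\end{equation}
Let $Z$ be the number of points in the interval. Since $J\le Z$,
\[
e^{gJ}2^{-K}\le1+gJ+(e^{gZ}-1-gZ)-\tfrac12\mathbf 1_{\{K\ge1\}}.
\]
As $\E e^{gZ}=\exp(H(e^g-1))$, this gives
\[
\E[e^{gJ}2^{-K}]\le1+g\,\E J-\tfrac12\mathbb P(K\ge1)+O(g^2H^2).
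\]
We have $\E J\le H$, so \eqref{window} holds if $\mathbb P(K\ge1)\ge2gH$. Assume now that $\mathbb P(K\ge1)<2gH$. It remains to show that $\E J\le(1+o(1))H/|\log g|$.

Divide the interval into $H^2$ cells of length $1/H$. Call a phase \emph{visible} in a cell if $\phi$ takes that value on a subset of the cell of measure at least $H^{-2}$. For $H\ge3$, every cell has a visible phase.

Suppose that $j$ is visible in one cell and $j-1$ in a later cell. Let $l$ be the length of the smallest interval containing both cells. With probability at least $H^{-4}e^{-l}$, that interval contains exactly two points, the first of phase $j$ and the second of phase $j-1$. This event implies $K\ge1$. Therefore
\begin{equation}\label{far}
l>l_0:=\log\frac1{2gH^5}\sim|\log g|.
\end{equation}

Label each cell with any one of its visible phases. By \eqref{far}, adjacent labels are either equal or increase by one modulo $3$. A maximal run of equal labels $j$ with neighbors on both sides is thus preceded by $j-1$ and followed by $j+1=(j-1)-1$. By \eqref{far} again, its length is at least $l_0-2/H\ge l_0-1$. So every such labeling has at most $1+H/(l_0-1)$ changes.

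Call a Poisson point \emph{exceptional} if its phase is not visible in its cell, or if its cell contains another point. The expected number of points of the first kind is at most $3H^2\cdot H^{-2}=3$. For the second kind it is at most $H^2\cdot H^{-2}=1$, because a Poisson variable $Y$ of mean $1/H$ has $\E[Y(Y-1)]=H^{-2}$. The phases of the remaining points form a subsequence of some labeling as above. Deleting a point lowers the number of changes by at most two. Hence $\E J\le9+H/(l_0-1)$, which proves \eqref{window}.

Finally, cut $[0,s]$ into $\lfloor s/H\rfloor$ intervals of length $H$ and a remainder. The points in different intervals are independent. Each cut accounts for at most one additional change, and ignoring backward changes across the cuts only increases $2^{-K}$. The remainder contributes a factor at most $\exp(H(e^g-1))\le2$. Since $g=o(gH/|\log g|)$, multiplying the bounds \eqref{window} and the factors $e^g$ proves the lemma.
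\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Let $t=h^{1/d}$ and $\bar\rho=\jsr(\mathcal M)$. Choose a norm $V$ in which every $M\in\mathcal M$ has operator norm at most $\bar\rho+t$. By John's theorem, after an orthogonal change of coordinates, $|Sx|\le V(x)\le\sqrt d\,|Sx|$ for some $S=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$.

Call $i$ a \emph{cut} if $s_{i+1}/s_i<t$. Define $S'=\diag(s_i')$ by $s'_1=s_1$ and $s'_{i+1}/s'_i=\max(s_{i+1}/s_i,t)$. The condition number of $S'$ is at most $t^{1-d}$. The ratios $k_i=s'_i/s_i$ are nondecreasing and change only at cuts.

Write $M=M^++M^-$, where $M^-$ keeps the entries $(j,j')$ with $j'\le i<j$ for some cut $i$. Then $\|SM^-S^{-1}\|\le Ct$ and $\|S'M^-S'^{-1}\|\le Ct$. In particular, $M^+$ has $V$-norm at most $\bar\rho+Ct$.

If $i$ is a cut or $i=0$, then $M^+$ preserves the span $U_i$ of the first $i$ basis vectors. So the seminorm $V_i(x)=\min_{u\in U_i}V(x-u)$ satisfies $V_i(M^+x)\le(\bar\rho+Ct)V_i(x)$. The same inequality holds for the norm $V'=\sum_ik_{i+1}V_i$, where the sum is over these $i$. Up to constants depending only on $d$, $V_i(x)$ is comparable to $\sum_{j>i}s_j|x_j|$, and hence $V'(x)$ is comparable to $|S'x|$.

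If $\|M'-M\|\le h$, the $V'$-norm of $M'=M^++M^-+(M'-M)$ is therefore at most $\bar\rho+Ct+Cht^{1-d}=\bar\rho+2Ct$. This bounds $\jsr(\mathcal M')$.
\end{proof}

\end{document}
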